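# Losing Convexity: Lower Bounds for Learning Base-Stock Levels in Perishable Inventory Systems with Lead Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a periodic-review lost-sales inventory system with i.i.d. demand, a lead time $L\ge1$, and a product that has lifetime $m\ge2$ and is issued oldest first. If either the lead time or the expiry is removed, the cost of a base-stock policy is convex in its level, and gradient methods learn the best level from sales data. Zhang, Chao and Shi [*Management Science* 66(5), 2020] asked for an extension to systems with both features, beginning with a convexity result. We show that no such result holds in general.

For every $L\ge1$, $m\ge2$ and sufficiently large lost-sales penalty, a suitable smooth positive demand density makes the cost curve approximate any prescribed Lipschitz shape, up to scaling and translation. A local minimum can cost arbitrarily many times the optimum, and stochastic gradient descent with a low initial level and a small step constant can then have linear regret. Even with uncensored demand from a known smooth one-parameter family, every rule for choosing base-stock levels has worst-case regret $\Omega(\sqrt T)$, when each level is charged its long-run cost. Given bounds on the best level and a support condition on demand, an elimination algorithm attains this rate from sales data.

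*Key words:* inventory, perishable products, lost-sales, lead time, base-stock policy, nonconvexity, regret lower bounds

## 1. Introduction

Much of the theory of learning in inventory systems rests on the convexity of cost in the base-stock level. For lost-sales systems with lead times, this property is due to Janakiraman and Roundy (2004). Huh et al. (2009) used it to obtain regret $O(T^{2/3})$ from censored demand. Zhang et al. (2020) reduced the rate to $O(\sqrt T)$ with their simulated cycle-update (SCU) algorithm. Agrawal and Jia (2022), also using convexity, removed the exponential dependence on the lead time at the price of logarithmic factors. For perishable products with zero lead time, Zhang et al. (2018) proved convexity and obtained regret $O(\sqrt T)$.

Food, blood and medicines both expire and take time to arrive. Zhang et al. (2020, §6) therefore proposed merging the two gradient algorithms, and identified a convexity theorem for the combined system as the first task. Gradient methods have since been applied numerically to such systems (Hihat and Fermanian 2024). We are not aware of any earlier result that decides whether their base-stock cost is even unimodal.

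### 1.1. Main Results and Contributions

We answer this question in the negative, for every lead time $L\ge1$ and lifetime $m\ge2$.

(a) **The cost curve can have any shape.** For sufficiently large penalties, any Lipschitz function can be approximated, after scaling and translation, by the cost curve around its optimum (Theorem 1). There can be any number of separated local minima, so no monotone change of variable restores convexity.

(b) **Gradient methods can lose any factor.** For sufficiently large penalties, a local minimum can cost any prescribed multiple of the optimum. Gradient schemes with the SCU step sizes, started low with a small step constant, are trapped with high probability and have linear regret (Theorem 2).

(c) **Smooth demand does not improve the square-root rate.** At zero lead time, a density bounded away from zero permits logarithmic regret. Here regret is $\Omega(\sqrt T)$ even for a known one-parameter family of smooth positive densities with observed demand (Theorem 3). This bound charges each chosen level its long-run cost. Theorem 4 shows that it is tight under Assumption 1 below.

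The idea behind (a)–(c) is that expiry lets demand rearrange the stock without causing a shortage. Moderate demands, which are almost always met, determine how surplus stock is divided among deliveries. Much rarer large demands turn that division into cost. We can design these two parts of the distribution separately.

### 1.2. Outline and General Notation

Section 2 gives the model and §3 the hard instances. Section 4 states and proves the results, and §5 concludes. Four general lemmas are proved in the Appendix.

We write $x^+=\max\{x,0\}$, and $\mathbf P_{[\alpha,\beta]}$ for projection onto $[\alpha,\beta]$. Vectors are compared componentwise. The letter $K$ denotes a finite constant that may change from line to line.

## 2. Model Description

Demands $D_1,D_2,\dots$ are i.i.d. and nonnegative, with law $F$ and finite mean. An order placed in period $t$ arrives at the start of period $t+L$ and can be sold for $m$ periods. Throughout, we fix $L\ge1$, $m\ge2$, a holding cost $h\ge0$ and an outdating cost $\theta\ge0$ with $h+\theta>0$. The lost-sales penalty is $p>0$. Put
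$$n=L+m,\qquad \kappa=\frac{hm+\theta}{n},\qquad B=h+\theta+p .$$
The system starts empty, and period $t$ runs as follows.

(i) The firm orders. The resulting state is $\mathbf z_t\in\mathbb R_+^n$, where $z_{t,j}$ is the stock that expires at the end of period $t+j-1$. The on-hand inventory is $I_t=\sum_{j\le m}z_{t,j}$, and the inventory position is $\sum_{j\le n}z_{t,j}$.

(ii) Demand is served oldest stock first. The firm observes the sales $\min\{D_t,I_t\}$.

(iii) Expired stock is discarded, and the firm pays
$$c_t=h(I_t-D_t)^++\theta(z_{t,1}-D_t)^++p(D_t-I_t)^+ .$$

The *outflow*, meaning sales plus outdating, is $w_t=\min\{I_t,\max\{D_t,z_{t,1}\}\}$. The base-stock policy with level $S$ raises the position to $S$, so it orders $w_t$ in period $t+1$.

For an initial state with position $S$, let $X_t=w_1+\dots+w_t$, and let $X_{j-n}=z_{1,1}+\dots+z_{1,j}-S$ for $1\le j\le n$. The total supply with expiry date at most $t$ is then $X_{t-n}+S$. Stock leaves in order of expiry, so
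$$z_{t,1}+\dots+z_{t,j}=(X_{t+j-1-n}+S-X_{t-1})^+, \tag{1}$$
$$X_t=\min\big\{X_{t-L-1}+S,\ \max\{X_{t-1}+D_t,\ X_{t-n}+S\}\big\}. \tag{2}$$
In particular, for $t\ge n$,
$$I_t=S-\sum_{j=1}^{L}w_{t-j},\qquad z_{t,1}=\Big(S-\sum_{j=1}^{n-1}w_{t-j}\Big)^+. \tag{3}$$

Let $C(S)=\limsup_N N^{-1}\mathbb E\sum_{t\le N}c_t$ under level $S$. This function is $B$-Lipschitz by Lemma 1 below. Every unit leaves within $n$ periods, so $C(S)\ge(h+\theta)(S/n-\mathbb ED)$. Hence a minimizer $S^*$ exists, and we write $C^*=C(S^*)$.

We use two performance measures. The *regret* of a policy, as in Zhang et al. (2020), is its expected $T$-period cost minus that of level $S^*$. The *in-class regret* of an algorithm that selects a level $S_t$ in each period, as in Amiri et al. (2026), is
$$\mathbb E\sum_{t=1}^T\big(C(S_t)-C^*\big).$$

**Definition 1.** A law is *regular* if it has finite mean and a bounded, infinitely differentiable density that is strictly positive on $[0,\infty)$. A law *covers* a compact interval $J$ of levels if every $S\in J$ satisfies $(L+1)d<S<nd$ for some $d$ in its support.

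A regular law covers every compact interval in $(0,\infty)$.

## 3. The Hard Instances

### 3.1. Main Ideas of the Construction

Suppose that demand usually equals $a$ and that $S=na+s$. The stock then circulates in $n$ batches. Each holds $a$ units plus a share of the *surplus* $s$. A batch's surplus expires and is reordered, so the shares persist until an unusual demand arrives. At any time $m$ of the batches are on the shelf.

The following example shows the mechanism. The proofs do not depend on it.

**Example 1.** Let $L=1$, $m=2$ and $h=\theta=1$. Demand is usually $4$. It equals $6$ with a small probability $\pi$, and $9$ with a much smaller probability $\pi'$. Let $p=M/\pi'$.

At levels $13$ and $14$, a demand of $6$ gathers the entire surplus into one batch. That batch is in transit one third of the time, and a demand of $9$ then loses one unit. The fourteenth unit therefore prevents almost no lost sales.

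At level $15$, demands of $6$ leave at most two of the three surplus units in any batch. Some surplus is then always on the shelf, and a demand of $9$ is met. As $\pi'\to0$ and then $\pi\to0$,
$$C(13)\to5+M/3,\qquad C(14)\to6+M/3,\qquad C(15)\to7 .$$

Thus extra stock is useful when it starts a second batch of surplus. By randomizing the point at which the second batch starts, we can prescribe the marginal value of stock.

### 3.2. The Demand Distribution

Let $g$ be continuous and nondecreasing on $[0,1]$ with $g(0)=0<g(1)$, and extend it by constants to $\mathbb R$. Let $\xi$ have distribution function $g/g(1)$. For $y\in(0,1]$ and $\Delta\ge2$, set
$$a=(L+2)\Delta,\qquad b=ma+y,\qquad S_0=na+y,\qquad g_y(x)=\frac1y\int_{x-y}^xg(v)\,dv. \tag{4}$$
The law $F^0$ has three types of period.

| Type | Demand | Probability |
|---|---|---|
| ordinary | $a$ | $1-\pi$ |
| gathering surge | $a+\Delta$ | $\pi(1-\rho)$ |
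| splitting surge | $a+y+\xi$ | $\pi\rho$ |

For $u\in[1,2]$, the law $F^1_u$ replaces this demand by a *spike* of size $b$ with probability $u\pi'$.

Finally, $F_u$ is a smoothed version of $F_u^1$. With probability $1-\eta$, add $\eta Z$ to the demand, where $Z$ is independent and has a smooth density compactly supported in $(0,1)$. With probability $\eta$, draw a unit exponential demand instead. Each $F_u$ is regular, and $F_u$ is affine in $u$.

## 4. Performance Analysis and Discussions

### 4.1. Main Results of the Paper

**Theorem 1.** *Let $f:[0,1]\to\mathbb R$ be continuous, with $f(x')-f(x)\le\kappa(x'-x)$ whenever $x\le x'$, and let $\varepsilon>0$. There are numbers $S_0$ and $c$ such that, for every sufficiently large $p$, some regular law satisfies*
$$|C(S_0+x)-c-f(x)|\le\varepsilon\qquad\text{for all }x\in[0,1],$$
*and every optimal level lies within $\varepsilon$ of $[S_0,S_0+1]$.*

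Every Lipschitz function meets the hypothesis after multiplication by a positive constant. A sawtooth gives any prescribed number of local minima separated by levels of strictly higher cost.

The next definition describes the algorithms covered by Theorem 2.

**Definition 2.** Fix a regular law and $0<\underline S<\bar S$. A *gradient scheme* is a family of nonanticipating policies indexed by $\gamma\in(0,1]$. Each generates levels
$$S_{k+1}=\mathbf P_{[\underline S,\bar S]}\big(S_k-\gamma G_k/\sqrt k\big),\qquad S_1\in[\underline S,\bar S],$$
and never raises the inventory position above the largest level generated so far. The estimates satisfy
$$G_k=\nu C'(S_k)+\zeta_k+r_k+V_{k+1}-V_k .$$
Here the $\zeta_k$ are martingale differences with $\mathbb E\zeta_k^4\le K$, $|V_k|\le K$, and $|r_k|\le\delta_k\to0$. The numbers $\nu>0$, $K$ and $\delta_k$ are deterministic and independent of $\gamma$.

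The derivative exists by Lemma 4. The factor $\nu$ allows for gradients of cycle costs, $r_k$ for vanishing bias, and $V_{k+1}-V_k$ for Markovian noise. Exact gradients are included.

**Theorem 2.** *There are levels $0<S_0<U$ such that, for every $R>1$ and every sufficiently large $p$, some regular law has the following properties.*

*(a) $C$ has a local minimizer in $[0,U)$ with cost at least $R(C^*+1)$.*

*(b) Any nonanticipating policy that keeps its position at most $U$ throughout periods $1,\dots,T$ with probability at least $1/2$ has expected total cost at least $R(C^*+1)T$.*

*(c) A gradient scheme with $S_1\le S_0$ ever exceeds $U$ with probability $O(\gamma)$. For all sufficiently small $\gamma$, its regret is therefore $\Omega(T)$.*

By comparison, the SCU guarantee for nonperishable products holds for every step constant and every initial level in $[\underline S,\bar S]$.

**Theorem 3.** *There are a penalty $p$, a constant $c_0>0$ and regular laws $F_u$, affine in $u\in[1,2]$, with the following property. For all sufficiently large $T$, every algorithm has in-class regret at least $c_0\sqrt T$ under some $F_u$, even if it knows the family and observes demand. The optimal levels of all these laws lie in one compact subinterval of $(0,\infty)$.*

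### 4.2. Building Blocks for the Analysis

The first lemma collects two pathwise facts.

**Lemma 1.** *(a) Run levels $S\le S'$ on the same demands from states $\mathbf z_1\le\mathbf z_1'$. Then $\mathbf z_t\le\mathbf z'_t$ and $|c_t-c_t'|\le B(S'-S)$ for all $t$. The lower system's states and its values of $c_t-pD_t$ can be computed from the upper system's sales.*

*(b) If a policy starts empty and keeps its position at most $U$ through period $\tau$, then $\sum_{t\le\tau}I_t\le mU\tau/n$.*

The next two lemmas show that the system forgets its initial state.

**Lemma 2.** *Let $\eta>0$ and $N\ge n(1+\lceil nS/\eta\rceil)$. Suppose that $(L+1)D_t+\eta\le S\le nD_t-\eta$ for $t=1,\dots,N$. Then, from any state with position $S$, the last $n$ outflows equal the last $n$ demands. In particular, $\mathbf z_{N+1}$ does not depend on $\mathbf z_1$.*

**Lemma 3.** *Let $F$ cover $J$. There are open intervals $O_1,\dots,O_{N_0}$ with $q=\prod_iF(O_i)>0$ such that the following holds. After $N_0$ consecutive demands in these intervals, called a good block, the state at each level $S\in J$ does not depend on the state before the block.*

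*Each such level has a stationary version, whose mean cost is $C(S)$. With $H=N_0/q$, any initial state with position $S$, and any $N$,*
$$\Big|\mathbb E\sum_{t\le N}c_t-NC(S)\Big|\le BSH. \tag{5}$$

For covered levels and for $S=0$, write $C=A+p\Lambda$. Here $A$ is the mean holding and outdating cost, and $\Lambda$ is the mean lost sales. By Lemma 1, $A$ is nondecreasing and $(h+\theta)$-Lipschitz, $\Lambda$ is nonincreasing, and $\mathbb EI\le mS/n$ in stationarity.

**Lemma 4.** *Let $F$ cover $J$.*

*(a) If $F_k\to F$ weakly and the means converge, then $F_k$ eventually covers $J$. The stationary quantities $A$, $\Lambda$ and $\mathbb E(b-I)^+$ converge uniformly on $J$, for any fixed $b$.*

*(b) If $F'$ also covers $J$ and is within total variation distance $\delta$ of $F$, the two stationary states can be coupled to differ with probability at most $H\delta$.*

*(c) If $F$ is regular, then $C$ is continuously differentiable on $(0,\infty)$.*

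### 4.3. Proofs of the Main Results

All three theorems follow from an evaluation of the instances in §3.2.

**Proposition 1.** *Fix $g$, $y$ and $\varepsilon>0$. There is $M_0$ such that the following holds for all $M\ge M_0$, all $\Delta\ge2$ and all sufficiently large $p_0$. The parameters $\rho,\pi,\pi',\eta$ can be chosen so that, under every $F_u$ and for all $x\in[0,\Delta-y]$ and $v\ge0$,*
$$|A(S_0+x)-h(m-1)a-\kappa(y+x)|\le\varepsilon, \tag{6}$$
$$\big|p_0\Lambda(S_0+x)-u\big(MLy/n-g_y(x)\big)\big|\le\varepsilon, \tag{7}$$
$$p_0\,\mathbb E(D-v)^+\ge uM(b-v)-\varepsilon, \tag{8}$$
$$A(S^\dagger)+p_0\Lambda(S^\dagger)\le(h+\theta)S^\dagger+\varepsilon,\qquad\text{where } S^\dagger=(L+\tfrac32)b. \tag{9}$$

**Proof.** Write $S=na+s$, where $s=y+x\in[y,\Delta]$. These levels satisfy $(L+1)(a+\Delta)<S<n(a+\Delta)$, so $F^0$ and $F_u^1$ cover them. We work with the stationary systems.

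*Step 1: sales are lost only at or just after a spike.* Consider $F^0$ or $F^1_u$. Almost surely, the past contains a run of gathering surges long enough for Lemma 2. After that run, the last $n$ outflows equal $a+\Delta$.

The delivery in period $t$ is $w_{t-L-1}$, and $D_t\ge a$. Induction therefore gives $I_t\ge a$ and $w_t\ge a$ for all $t$. By (3), $z_{t,1}\le a+s$. Hence $w_t\le a+\Delta$ unless period $t$ has a spike. If none of the previous $L$ periods has a spike, then
$$I_t\ge na-L(a+\Delta)\ge a+\Delta .$$
Thus $F^0$ loses no sales. Under $F_u^1$, the mean amount lost per period outside spikes is at most $\Delta\pi\cdot Lu\pi'$.

*Step 2: the surplus under $F^0$.* Put $e_t=w_t-a\ge0$ and $d_t=D_t-a$. Since no sales are lost, (3) gives
$$e_t=\max\Big\{d_t,\ s-\sum_{j=1}^{n-1}e_{t-j}\Big\}. \tag{10}$$
Let $W_t=e_t+\dots+e_{t-n+1}$, so that $W_t\ge s>0$. Among any $n$ consecutive ordinary periods, one has $e_t>0$, and there $W_t=s$. From then until the next surge, (10) gives $e_t=e_{t-n}$ and $W_t=s$. Consequently, if periods $-n,\dots,-1$ are ordinary, then
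$$I_0=ma+e_{-n}+\dots+e_{-L-1}. \tag{11}$$
So the shelf holds the surplus of the residue classes $0,\dots,m-1$ modulo $n$.

Suppose that a gathering surge at time $\tau$ is followed by ordinary periods. Then $e_\tau=\Delta\ge s$, the next $n-1$ values are zero, and $e_{\tau+n}=s$. The whole surplus now lies in the class of $\tau$.

Suppose further that the next surge has $d_\sigma=d$, occurs at $\sigma\ge\tau+2n$, and is followed by ordinary periods. There are three cases.

- If $d\ge s$, the preceding argument moves the whole surplus to the class of $\sigma$.
- If $d<s$ and $\sigma\equiv\tau$, then $e_\sigma=s$ and nothing changes.
- If $d<s$ and $\sigma+j\equiv\tau$ with $1\le j<n$, then $e_\sigma=d$ and $e_{\sigma+j}=s-d$. The other values from $\sigma$ to $\sigma+n-1$ are zero, and this pattern repeats.

In every case, from time $\sigma+n$ on, the class of $\sigma$ carries $\min\{d,s\}$ and the class of $\tau$ carries $(s-d)^+$. These amounts add if the classes coincide.

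*Step 3: the limit $\pi\to0$ under $F^0$.* Fix $\rho$ and $\Delta$. The $o(1)$ terms below are uniform in $s$, since $0\le e_t\le\Delta$.

We have $\mathbb P(W_t=s)\to1$, so $\mathbb Ee_t=s/n+o(1)$. Mean outdating is $\mathbb Ew_t-\mathbb ED=s/n+o(1)$. By (3), mean leftover stock is $(m-1)a+ms/n+o(1)$. Hence
$$A(S)=h(m-1)a+\kappa s+o(1). \tag{12}$$

Look backward from time $0$. The gaps between surges are independent geometric variables, independent of the surge types and sizes. As $\pi\to0$, the first two gaps exceed $2n$ with probability tending to one. The residues of the last two surge times become independent and uniform. We can therefore evaluate $\mathbb E(b-I_0)^+$ from (11).

- With probability $1-\rho$, the last surge was gathering. The surplus $s\ge y$ is off the shelf with limiting probability $L/n$. The limiting conditional mean is $Ly/n$.
- With probability $\rho(1-\rho)$, the last surge was splitting and the one before it was gathering. The two shares are $\min\{y+\xi,s\}\ge y$ and $(x-\xi)^+$. The limiting conditional mean is
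$$\frac Ln\Big(y-\frac mn\,\mathbb E\min\{y,(x-\xi)^+\}\Big).$$
- With probability $\rho^2$, both were splitting. By (11), the conditional mean lies in $[0,y]$ up to $o(1)$.

Now $\mathbb E\min\{y,(x-\xi)^+\}=y\,g_y(x)/g(1)$. For large $M$, choose $\rho\le1/2$ with
$$\rho(1-\rho)=\frac{g(1)n^2}{LmMy}.$$
Then
$$\big|M\,\mathbb E(b-I_0)^+-MLy/n+g_y(x)\big|\le M\rho^2y+o(1). \tag{13}$$
The term $M\rho^2y$ is $O(1/M)$ and does not involve $\Delta$. Choose $M_0$ so that it is at most $\varepsilon/8$ for all $M\ge M_0$.

*Step 4: adding spikes.* Put $\pi'=M/p_0$. By Step 1, under $F_u^1$,
$$0\le p_0\Lambda(S)-uM\,\mathbb E(b-I_0)^+\le2ML\Delta\pi .$$
Fix $\pi$ so small that this bound and the $o(1)$ terms in (12) and (13) are at most $\varepsilon/16$. As $p_0\to\infty$, Lemma 4(a) shows that $A$ and $\mathbb E(b-I_0)^+$ tend to their values under $F^0$, uniformly in $u$ and $x$. So for large $p_0$, the laws $F_u^1$ satisfy (6) and (7) with error $\varepsilon/2$. They satisfy (8) with no error, because of the atom at $b$.

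That atom also covers $S^\dagger$. At this level, a long run of spikes makes the last $n$ outflows equal to $b$. Since $z_{t,1}\le w_{t-n}$ and $D_t\le b$, all later outflows are at most $b$. Thus $I_t\ge S^\dagger-Lb>b$ in stationarity, and no sales are lost. This gives (9) with no error.

*Step 5: smoothing.* Fix all parameters except $\eta$. If $\eta_k\to0$ and $u_k\to u$, then both $F_{u_k}$ and $F^1_{u_k}$ converge to $F_u^1$, weakly and in mean. By Lemma 4(a) and compactness of $[1,2]$, smoothing changes the quantities in (6), (7) and (9) by amounts that tend to zero uniformly. It changes $\mathbb E(D-v)^+$ by $O(\eta)$, uniformly in $u$ and $v$. A small enough $\eta$ completes the proof. **Q.E.D.**

A large $\Delta$ makes it expensive to move past the designed part of the curve. This lets us control all levels at once.

**Proposition 2.** *Fix $g$ and $\varepsilon>0$. There is $S_0>1$ such that, for every sufficiently large $p_0$, the laws $F_u$ can be chosen with the following property. For all $u\in[1,2]$ and $p\in[p_0/4,2p_0]$, with $\lambda=up/p_0$,*
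$$|C(S_0+x)-c_\lambda-\kappa x+\lambda g(x)|\le\varepsilon,\qquad 0\le x\le1, \tag{14}$$
$$C(S)\ge c_\lambda+\kappa(S_0-S)-\varepsilon,\qquad S\le S_0, \tag{15}$$
$$C(S)\ge c_\lambda+\kappa-\lambda g(1)+\kappa\min\{1,S-S_0-1\}-\varepsilon,\qquad S\ge S_0+1. \tag{16}$$
*The constant $c_\lambda$ depends on $u$, $p$ and $p_0$ only through $\lambda$.*

**Proof.** Note that $\lambda\in[1/4,4]$. Put $\varepsilon'=\varepsilon/7$, and choose $y$ with $|g_y-g|\le\varepsilon'$. Apply Proposition 1 with accuracy $\varepsilon'$, with $M\ge M_0$ satisfying $Mm/(4n)\ge h+\theta+\kappa$, and with $\Delta=3+4MLy/(n\kappa)$. Set
$$c_\lambda=h(m-1)a+\kappa y+\lambda MLy/n .$$

By (6) and (7), the estimate (14) holds on all of $[0,\Delta-y]$. This also gives (16) for $S\le na+\Delta$. For larger $S$, monotonicity of $A$ gives $C(S)\ge A(na+\Delta)\ge c_\lambda+2\kappa-\varepsilon'$, which implies (16).

For $S\le S_0$, we have $A(S)\ge A(S_0)-(h+\theta)(S_0-S)$. By (8) and $\mathbb EI\le mS/n$,
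$$p\Lambda(S)\ge\lambda M\Big(\frac{Ly}{n}+\frac mn(S_0-S)\Big)-2\varepsilon' .$$
Adding these two bounds and using (6) proves (15). **Q.E.D.**

**Proof of Theorem 1.** We may assume that $f(0)=0$. The function $g(x)=\kappa x-f(x)$ is continuous and nondecreasing. Subtracting an arbitrarily small multiple of $x$ from $f$, we may also assume that $g(1)>0$.

Apply Proposition 2 with $u=1$, $p=p_0$ and an accuracy $\varepsilon'<\kappa/2$. Then (14) is the required approximation. By (15) and (16), any level farther than $2\varepsilon'/\kappa$ from $[S_0,S_0+1]$ costs more than the nearer endpoint. Taking $\varepsilon'$ small enough proves the theorem. **Q.E.D.**

**Proof of Theorem 2.** Let $x_1=L/(2n)<1/2$. Apply Proposition 1 with
$$y=1,\quad\Delta=2,\quad g(x)=(2x-1)^+\text{ on }[0,1],\quad\varepsilon=\kappa x_1/5,\quad u=1,\quad p=p_0 .$$
Put $U=S_0+x_1$. Neither $S_0$ nor $U$ depends on $M$. By (9), $C^*$ is at most a constant that does not depend on $M$.

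*Part (b).* Let $\tau\le T$ be the number of initial periods in which the position stays at most $U$. The event $\{t\le\tau\}$ and the inventory $I_t$ are determined before $D_t$ is drawn. Also $b-mU/n=(L-mx_1)/n\ge x_1$. By (8) and Lemma 1(b), the expected cost is at least
$$\mathbb E\sum_{t\le\tau}\big(M(b-I_t)-\varepsilon\big)\ge(Mx_1-\varepsilon)\,\mathbb E\tau .$$
Since $\mathbb E\tau\ge T/2$, this exceeds $R(C^*+1)T$ when $M$ is large.

*Part (a).* Since $g_y=0$ on $[0,1/2]$, (6) and (7) give $C(U)-C(S_0)\ge\kappa x_1-4\varepsilon>0$. A minimizer of $C$ on $[0,U]$ therefore differs from $U$, and is a local minimizer of $C$. Part (b) bounds its cost from below.

*Part (c).* By Lemma 4(c), there are an interval $[\alpha,\beta]\subset(S_0,U)$ with $\alpha<\beta$ and a number $\chi>0$ such that $\nu C'\ge\chi$ on it. Put $E_k=G_k-\nu C'(S_k)$ and
$$Q=\sup_{k\le k'}\Big(\sum_{i=k}^{k'}\frac{-E_i-\chi}{\sqrt i}\Big)^+ .$$
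Suppose that $S_{k'+1}$ is the first level above $\beta$, and let $k\le k'$ be the last index with $S_k\le\alpha$. The lower projection is inactive in steps $k,\dots,k'$, and the upper projection can only lower the level. Since $|C'|\le B$,
$$\beta-\alpha\le\gamma(2\nu B+Q). \tag{17}$$

It remains to bound $\mathbb EQ$. Divide the indices into blocks $j^2\le i<(j+1)^2$. On each block, $2\le\sum i^{-1/2}\le3$ and $\sum i^{-1}\le3/j$. Let $Z_j$ be the largest value of $|\sum E_i/\sqrt i|$ over subintervals of block $j$. Every interval consists of whole blocks and at most two partial blocks, so
$$Q\le4\chi+\sum_j(Z_j-2\chi)^+ .$$

The terms $r_i$ contribute at most $3\sup_{i\ge j^2}\delta_i$ to $Z_j$. The terms $V_{i+1}-V_i$ contribute at most $2K/j$, by summation by parts. The martingale contribution $Z_j'$ satisfies $\mathbb E(Z_j')^4\le K/j^2$, by the Burkholder and Doob inequalities.

For large $j$, therefore, $(Z_j-2\chi)^+\le(Z_j')^4/\chi^3$. So $\mathbb EQ$ is bounded independently of $\gamma$. Markov's inequality applied to (17) bounds the escape probability by $K\gamma$. Linear regret follows from part (b) and (5). **Q.E.D.**

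**Proof of Theorem 3.** We create two separated minima and choose the penalty so that they tie. Apply Proposition 2 with $g(x)=\kappa(2x-1)^+$ on $[0,1]$ and $\varepsilon=\kappa/100$. Let
$$J_-=[S_0-1,\,S_0+\tfrac14],\qquad J_+=[S_0+\tfrac34,\,S_0+2].$$
The function $\phi(x)=\kappa x-\lambda g(x)$ is concave on $[0,1]$. On $[1/4,3/4]$ it is at least $\min\{\phi(0),\phi(1)\}+\kappa/4$. Hence (14)–(16) give
$$C(S)-C^*\ge\kappa/5\qquad\text{for }S\notin J_-\cup J_+. \tag{18}$$
They also show that $\Gamma(u,p)=\min_{J_-}C-\min_{J_+}C$ satisfies
$$\big|\Gamma(u,p)-\kappa\max\{\lambda-1,\ \lambda/2-3/4\}\big|\le2\varepsilon. \tag{19}$$

Comparing (14) at $p=p_0$ and $p=2p_0$ gives $\Lambda(S_0+\frac14)-\Lambda(S_0+\frac34)\ge\kappa/(4p_0)$. Since $\Lambda$ is nonincreasing,
$$\Gamma(u,p')-\Gamma(u,p)\ge\frac{\kappa}{4p_0}(p'-p)\qquad\text{for }p'\ge p. \tag{20}$$
By (19), (20) and continuity in $p$, there is a unique $p(u)\in[p_0/4,2p_0]$ with $\Gamma(u,p(u))=0$. Moreover, $p(1)\ge0.98p_0$ and $p(2)\le0.51p_0$.

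The same good block serves every $F_u$, with probability bounded below on $[1,2]$. The expected one-period cost in a given state is affine in $u$. Lemma 4(b) therefore shows that $\Gamma$ is Lipschitz in $u$, uniformly in $p\le2p_0$. By (20), $p(\cdot)$ is Lipschitz too. It is not constant, so it has a nonzero derivative at some $u^*\in(1,2)$.

Fix $p=p(u^*)$. By (20), there is $c_1>0$ such that, for all small $\delta$, the numbers $\Gamma(u^*\pm\delta,p)$ have opposite signs and absolute values at least $c_1\delta$. Write $\mathbb P_+$ for the law with positive $\Gamma$ and $\mathbb P_-$ for the other. By (18), for small $\delta$, every level outside $J_\pm$ has excess cost at least $c_1\delta$ under $\mathbb P_\pm$.

Let $f_u$ be the density of $F_u$. Near $u^*$, it is at least a fixed positive multiple of $f_1+f_2$. The chi-square divergence between the two laws, and hence their Kullback–Leibler divergence, is thus at most $K\delta^2$. Take $\delta=c_2/\sqrt T$ with $c_2$ small. By Pinsker's inequality, the laws of $T$ demands are within total variation distance $1/2$. For each $t\le T$,
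$$\mathbb P_+(S_t\notin J_+)+\mathbb P_-(S_t\notin J_-)\ge\tfrac12 .$$
The two in-class regrets therefore sum to at least $c_1c_2\sqrt T/2$. **Q.E.D.**

### 4.4. A Matching Upper Bound Without Convexity

To show that Theorem 3 is tight, we use monotonicity in place of convexity.

**Assumption 1.** *The firm knows numbers $0<\underline S<\bar S$ such that (i) some optimal level lies in $[\underline S,\bar S]$, and (ii) $F$ covers $[\underline S,\bar S]$.*

The laws in Theorem 3 satisfy this assumption with a common range and a common $H$.

**Algorithm 1.** Given $T$, take a uniform grid on $[\underline S,\bar S]$ that contains both endpoints and has spacing at most $1/\sqrt T$. Set $S_1=\bar S$. In epoch $k=1,2,\dots$, do the following, stopping at period $T$.

**Step 1.** Run level $S_k$ from the empty system for $N_k=2^k$ periods.

**Step 2.** For each grid level $S\le S_k$, use the sales to simulate that level from the empty system. Let $\hat C_k(S)$ be its average of $c_t-pD_t$, which is computable by Lemma 1(a).

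**Step 3.** Let $S_{k+1}$ be the largest of these levels whose estimate is within $\beta_k=T^{1/4}N_k^{-3/4}$ of the smallest estimate.

**Step 4.** Use level $0$ for $n$ periods, which empties the system.

**Theorem 4.** *Under Assumption 1, the regret and the in-class regret of Algorithm 1 are at most $K\sqrt T$. The constant depends only on $n$, $B$, $\bar S$, $\mathbb ED$ and $H$.*

**Proof.** For the analysis, define $\hat C_k$ on the whole grid using the true demands. Let $\omega_k$ be the maximum minus the minimum of $\hat C_k-C$ over the grid.

For adjacent grid levels $S<S'$, each one-period cost difference has absolute value at most $B(S'-S)$. Changing one demand affects these differences only until the next good block ends. The Doob martingale of their sum therefore has increments bounded by $2B(S'-S)(1+H)$. By Azuma's inequality, the centered average has $L^4$ norm at most $K(S'-S)/\sqrt{N_k}$. Summing over adjacent pairs and using (5),
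$$\|\omega_k\|_4\le K/\sqrt{N_k}.$$

Let $\mu_k$ be the least value of $C-C^*$ over grid levels at most $S_k$, so that $\mu_1\le B/\sqrt T$. Step 3 gives
$$C(S_{k+1})-C^*\le\mu_k+\beta_k+\omega_k .$$
If $\omega_k\le\beta_k$, a level attaining $\mu_k$ passes the test in Step 3, and $\mu_{k+1}=\mu_k$. Otherwise $\mu_{k+1}\le\mu_k+2\omega_k^4/\beta_k^3$. Summing over completed epochs, for which $N_j\le T$,
$$\mathbb E\mu_k\le\frac B{\sqrt T}+K\sum_jN_j^{1/4}T^{-3/4}\le\frac K{\sqrt T}.$$

The in-class regret from Step 1 is therefore at most
$$K+\sum_{k:\,N_k\le T}2N_k\Big(\frac K{\sqrt T}+T^{1/4}N_k^{-3/4}+\frac K{\sqrt{N_k}}\Big)\le K\sqrt T .$$
Step 4 adds $O(\log T)$ to either measure. By (5), the two measures differ by $O(\log T)$. **Q.E.D.**

### 4.5. Connection with Prior Literature

Theorems 1 and 2 show that the convexity results of Janakiraman and Roundy (2004) and Zhang et al. (2018) have no common extension to all demand laws. The obstruction appears for large penalties, the regime used to justify the base-stock benchmark in Zhang et al. (2020). The guarantee of Agrawal and Jia (2022) also depends on convexity.

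The $\Omega(\sqrt T)$ example of Zhang et al. (2020), adapted from Besbes and Muharremoglu (2013), has zero lead time and a gap in the support of demand. At zero lead time, a density bounded away from zero permits logarithmic regret (Huh and Rusmevichientong 2009, Zhang et al. 2018). In Theorem 3 the densities are bounded away from zero on every compact interval, and the difficulty comes from two distant minima. The last step of its proof is the standard two-point argument (Tsybakov 2009).

Theorem 4 applies established ideas. Simulating lower policies from a higher one appears in Yuan et al. (2021), Chen et al. (2022) and Amiri et al. (2026). Lyu et al. (2024) learn capped base-stock policies without convexity. Horizon-dependent confidence widths that avoid a logarithm go back to Audibert and Bubeck (2009).

Lemma 1(a) is the perishable counterpart of a monotonicity result in Huh et al. (2009). Lemma 3 uses coupling from the past, which Cooper and Tweedie (2002) applied to perishable inventory.

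## 5. Concluding Remarks

A lead time and a finite lifetime each preserve convexity of the base-stock cost. Together they allow arbitrary shapes and arbitrarily poor local minima. Under Assumption 1 the square-root rate carries over to the combined system, but the guarantee for gradient descent does not.

Three questions remain.

(a) Our examples use very large penalties and multimodal densities. We do not know whether log-concave demand restores unimodality.

(b) Theorem 3 concerns in-class regret. It does not bound the regret of policies that can outperform every fixed base-stock level.

(c) Our bound on $H$ can be exponentially large, or worse, in $L+m$. It would be useful to know whether the constant in Theorem 4 can be made polynomial.

## Appendix: Proofs for Lemmas in §4

**Proof of Lemma 1.** (a) After demand $D$, the stock left in class $j\le m$ is $\big(z_j-(D-z_1-\dots-z_{j-1})^+\big)^+$. This quantity and the outflow are nondecreasing in $\mathbf z$, and the pipeline simply shifts. So the order between the states is preserved. The entries of $\mathbf z_t'-\mathbf z_t$ are nonnegative and sum to $S'-S$, which gives the cost bound.

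The lower system's transition and the quantity $c_t-pD_t$ depend on $D_t$ only through $\min\{D_t,I_t\}$. Since $I_t\le I_t'$, the upper system's sales determine this value.

(b) A unit that has spent $j\ge1$ periods on the shelf by period $\tau$ has counted toward the position for $L+j$ periods. Since $j\le m$, we have $j/(L+j)\le m/n$. Integrate over all units. **Q.E.D.**

**Proof of Lemma 2.** Let $Y_t=X_t-(D_1+\dots+D_t)$. Any $L+1$ consecutive demands sum to at most $S-\eta$, and any $n$ consecutive demands sum to at least $S+\eta$. For $n\le t\le N$, (2) therefore gives
$$\min\{Y_{t-1},\,Y_{t-L-1}+\eta\}\le Y_t\le\max\{Y_{t-1},\,Y_{t-n}-\eta\}.$$
Suppose that $Y_{\tau-n+1},\dots,Y_\tau$ lie in $[\alpha,\beta]$, where $\tau\ge n-1$. By induction, all later values up to time $N$ lie in
$$\big[\min\{Y_\tau,\alpha+\eta\},\ \max\{Y_\tau,\beta-\eta\}\big]\subset[\alpha,\beta].$$
This interval has length at most $(\beta-\alpha-\eta)^+$.

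The values $Y_0,\dots,Y_{n-1}$ span at most $nS$, because outflows and demands lie in $[0,S]$. Hence $Y$ is constant from time $n\lceil nS/\eta\rceil$ to time $N$. The last $n$ outflows thus equal the demands, and (1) determines the state. **Q.E.D.**

**Proof of Lemma 3.** For $S\in J$, choose a support point $d$ with $(L+1)d<S<nd$. Lemma 2 applies, with a common $N$, to all levels near $S$ and all demands in a small open interval around $d$. Finitely many such neighborhoods of levels cover $J$. Concatenating their demand strings gives a good block, since two copies that have met stay together.

For a two-sided demand sequence, good blocks occur arbitrarily far in the past almost surely. Starting the system before any one of them defines the stationary version. Two copies driven by the same demands differ for at most $N_0/q$ periods in expectation. Their one-period costs differ by at most $BS$. This proves (5) and identifies $C(S)$ with the stationary mean. **Q.E.D.**

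**Proof of Lemma 4.** (a) The intervals $O_i$ are open. For large $k$, a good block therefore has probability at least $q/2$ under $F_k$. In particular, $F_k$ has support points in these intervals and covers $J$.

Couple the demands so that $\mathbb E|D_t^k-D_t|\to0$. Start both systems empty $r$ periods before time $0$. By (2), their cumulative outflows differ by at most $\sum_t|D^k_t-D_t|$, uniformly in $S$. Each agrees with its stationary version at time $0$, except with probability at most $(1-q/2)^{\lfloor r/N_0\rfloor}$.

Letting $k\to\infty$ and then $r\to\infty$, (1) shows that the stationary states converge in $L^1$, uniformly on $J$. The three stated quantities are expectations of Lipschitz functions of the state and the demand.

(b) Couple the demands independently across periods, so that each pair differs with probability at most $\delta$. If the states differ at time $0$, then for some $t\ge1$ the demands differ at time $-t$, and the $F$-sequence has no good block in the next $t-1$ periods. The total probability of these events is at most
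$$\delta\sum_{t\ge1}(1-q)^{\lfloor(t-1)/N_0\rfloor}=H\delta .$$

(c) Fix a compact interval of positive levels. On this interval, the stationary cost at time $0$ depends on only finitely many demands, almost surely. By (1) and (2), it is piecewise linear in $S$ with finitely many pieces. By Lemma 1, it is $B$-Lipschitz.

A kink can occur only where a nonzero integer multiple of $S$ equals an integer combination of demands. For fixed $S>0$, each of these countably many equations has probability zero. Almost surely, then, the pathwise derivative exists and is constant near $S$. Dominated convergence shows that $C'$ exists and is continuous. **Q.E.D.**
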